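\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\noff}{n_{\mathrm{off}}}
\newcommand{\Don}{\mathcal{D}_{\mathrm{on}}}
\newcommand{\Doff}{\mathcal{D}_{\mathrm{off}}}
\newcommand{\Pon}{\mathbb{P}_{\mathrm{on}}}
\newcommand{\Poff}{\mathbb{P}_{\mathrm{off}}}
\newcommand{\vhat}{\hat v}
\newcommand{\vout}{\tilde v}
\newcommand{\Ppi}{P_\pi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\qb}{\bar q}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsH}{\varepsilon_H}
\newcommand{\epsS}{\varepsilon_{\mathrm{Sob}}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
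\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Rates for Semi-Offline Value Estimation\\
without Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-offline value estimation combines $\non$ on-policy transitions with a much larger log of $\noff$ off-policy transitions.
Recent work on Bellman calibration uses both samples to correct a value predictor, but its rate is no faster than that of the on-policy sample alone.
We determine the minimax rate of this problem, up to logarithmic factors, under realizability and coverage and without Bellman completeness.
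Our formula holds for every metric entropy profile of the function class.
It shows that the on-policy sample has to resolve only the coarse scales of the class, while the log resolves the fine ones.
As a result, the two sample sizes multiply.
For classes of polynomial entropy, and for Sobolev balls, the minimax rate beyond an explicit burn-in is the regression rate at the sample size $\non^{\theta}\noff^{1-\theta}$.
We find $\theta$ exactly in terms of the class, the discount factor, and the action overlap.
The lower bounds hold even when the log is stationary and the on-policy state distribution is arbitrarily close to the logged one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that is about to deploy a policy usually holds two kinds of evidence about its value.
Past operation has produced a large log under a different policy, and a short experiment can add a few transitions under the new one.
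\citet{morimura2026} calls this the \emph{semi-offline} regime.
The basic statistical question is how accurately the value function can be estimated from the two samples together.

If the function class is Bellman complete and the log covers the target policy, the log can be used as in regression \citep{chen2019}.
Completeness is a strong requirement on the unknown dynamics, however, and without it a covering log can be uninformative even when the class contains the true value function \citep{foster2022,jia2024}.
On-policy data need no such requirement, but they are scarce.

Error-Guided Bellman Calibration (GBC) of \citet{morimura2026} divides the work between the samples.
It learns a model of the prediction error on-policy, and then applies the Bellman calibration (BC) of \citet{vdl2025bc} along that model on the log.
Its error bound contains the full nonparametric on-policy rate, so it does not show that the log helps.
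With one-step training, the bound also contains an inherent Bellman error that need not vanish.
It has remained unclear whether, without completeness, the two samples can give a faster rate than the better of the two alone.

We show that they can, and we determine by how much.
Let $\gamma$ be the discount factor, let $M$ bound the action importance weights, and set
\begin{equation}\label{eq:q}
  q := \max\Big\{2,\ \frac{\log M}{\log(1/\gamma)}\Big\}.
\end{equation}
Let $H(t)$ bound the metric entropy of the function class at scale $t$.
Up to logarithmic factors, accuracy $\eps$ is attainable for all such classes if and only if, at every scale $t>\eps$,
\begin{equation}\label{eq:price}
  \non \ \ge\ \frac{H(t)}{\eps^2}
  \qquad\text{or}\qquad
  \noff \ \ge\ \Big(\frac{t}{\eps}\Big)^{q-2}\,\frac{H(t)}{\eps^2}.
\end{equation}
At scale $t$, one on-policy transition is therefore worth $(t/\eps)^{q-2}$ logged transitions.
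The log is inefficient at coarse scales, where the entropy is small and a small experiment suffices.
It is fully efficient at the finest scale, where the entropy is largest.

We make three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{Algorithmic.} List Bellman Calibration (LBC) uses the log to produce one calibrated predictor for each coarse description of the error, and uses the on-policy sample to choose among them (Section~\ref{sec:lbc}). It needs only one-step transitions.
\item \textbf{Upper bounds.} LBC attains Eq.~\eqref{eq:price} for arbitrary classes (Theorem~\ref{thm:entropy}). For errors that are Sobolev functions of a low-dimensional summary of the state, it attains the rate of \citet{stone1982} at a weighted geometric mean of the two sample sizes (Theorem~\ref{thm:sobolev}). Neither bound contains an inherent Bellman error.
\item \textbf{Lower bounds.} No estimator improves on either rate by more than logarithmic factors (Theorem~\ref{thm:lower}). This holds for every $\gamma$ and $M$, and for every bound larger than one on the state density ratio.
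\end{itemize}

\paragraph{Related work.}
GBC and BC are the direct predecessors of this paper, and Section~\ref{sec:compare} compares them with LBC.
Other guarantees without completeness rely on bounded transition densities \citep{xie2021bvft,chenqi2022} or on a model of the occupancy ratio \citep{vdl2025fqe,vdl2026fore}. We assume neither.
\citet{xie2021fine} and \citet{song2023} combine offline and online data for policy learning, in tabular models and under completeness, respectively.
In regression under covariate shift, two samples can outperform either one when the density ratio is unbounded \citep{schmidt2024,zhou2025}. In our setting the ratio is bounded, and the effect comes from the Bellman equation.
To our knowledge, no matching upper and lower bounds in both sample sizes were known without completeness.
Appendix~\ref{app:related} credits the techniques that we use.

\section{Setup}\label{sec:setup}

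\paragraph{MDP and value function.}
Consider a Markov decision process (MDP) with states in $\cS$, finitely many actions, rewards in $[-1,1]$, and discount $\gamma\in(0,1)$.
The joint law of the reward and the next state, given the state and action, is arbitrary.
The target policy $\pi$ has state transition operator $\Ppi$ and mean reward $r_\pi$.
We estimate its value function $v_0$, the bounded solution of $v_0=r_\pi+\gamma\Ppi v_0$.
For a transition $O=(S,A,R,S')$ and a predictor $f$, write
\[
  \td_f(O):=f(S)-R-\gamma f(S').
\]

\paragraph{Data.}
The log $\Doff$ has $\noff$ i.i.d.\ transitions with $S\sim\rho$ and actions drawn from a known behavior policy $b$.
The independent sample $\Don$ has $\non$ i.i.d.\ transitions with $S\sim\nu$ and actions drawn from $\pi$.
We take $1\le\non\le\noff$ and measure error in the $L^2(\nu)$ norm $\|\cdot\|_\nu$.
The norm of $L^r(\rho)$ is written $\|\cdot\|_r$.
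Fix constants $M>1$ and $\kappa>1$.

\begin{assumption}[Stationary log with action overlap]\label{ass:log}
The distribution $\rho$ is stationary under $b$, and $\pi(a\mid s)\le M\,b(a\mid s)$ for all $(s,a)$.
\end{assumption}

\begin{assumption}[On-policy coverage]\label{ass:on}
The distribution $\nu$ satisfies $\gamma\,\nu\Ppi\le\nu$ and $\nu\le\kappa\rho$.
\end{assumption}

The first condition of Assumption~\ref{ass:on} holds when $\nu$ is a stationary distribution or a discounted occupancy distribution of $\pi$. The second is the usual concentrability condition.
Our upper bounds use the stationarity of $\rho$ only through its consequence
\begin{equation}\label{eq:onestep}
  \rho\Ppi\le M\rho.
\end{equation}
The occupancy coverage condition of \citet{morimura2026} also implies Eq.~\eqref{eq:onestep}, with a possibly larger $M$.

\paragraph{Base predictor and error class.}
A base predictor $\vhat$ with $\|\vhat\|_\infty\le1/(1-\gamma)$ is given, and its error is $e:=v_0-\vhat$.
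Taking $\vhat=0$ gives estimation from scratch.

\begin{assumption}[Realizability]\label{ass:real}
The error $e$ belongs to a known class $\cE$ of functions $\cS\to[-1,1]$.
\end{assumption}

Any other uniform bound reduces to this one by rescaling.
The class need not be convex or closed under any Bellman operator.

\paragraph{Notation.}
For a failure probability $\delta\in(0,1)$, let $\Lambda:=\log(12\noff/\delta)$.
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide constants that depend only on $\gamma$, $M$, $\kappa$, and, where it is in force, the parameters $\beta,p,k,c_\rho$ of Assumption~\ref{ass:sob}.
The letter $C$ denotes such a constant.

\section{List Bellman Calibration}\label{sec:lbc}

\subsection{Algorithm}

Let $\Pon$ denote the average over $\Don$, and let
\[
  \Poff[F]:=\frac1{\noff}\sum_{O_i\in\Doff}\frac{\pi(A_i\mid S_i)}{b(A_i\mid S_i)}\,F(O_i)
\]
be the importance-weighted average over the log.
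A \emph{bin family} $\cB$ is a countable collection of possibly overlapping sets $B\subseteq\cS$, chosen before seeing the data, with lengths $\ell(B)$ such that $\sum_B\exp(-\ell(B))\le1$.
Set
\[
  \hat\rho(B):=\Poff[\one_B(S)],\qquad \tau_B:=C_0\,\frac{\ell(B)+\Lambda}{\noff},
\]
where $C_0$ is a large enough constant that depends only on $\gamma$ and $M$.

\begin{definition}[Calibration on a bin family]
A predictor $f$ is calibrated on $\cB$ if
\[
  \big|\Poff[\one_B(S)\,\td_f(O)]\big|\le\sqrt{\hat\rho(B)\tau_B}+3\tau_B
  \qquad\text{for every }B\in\cB.
\]
\end{definition}

LBC covers $\cE$ by cells $\cE_1,\dots,\cE_N\subseteq\cE$, each of which is a coarse guess about the error.
It finds one calibrated predictor $f_j$ per cell and then compares these candidates on $\Don$ through
\begin{equation}\label{eq:score}
  \mathrm{score}(f_j):=\max_l\frac{\Pon[(f_j-f_l)(S)\,\td_{f_j}(O)]}{\Pon[(f_j-f_l)^2(S)]^{1/2}+\xi},
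  \qquad \xi:=\sqrt{\frac{\log(8N^2/\delta)}{\non}}.
\end{equation}
Algorithm~\ref{alg:lbc} summarizes the two steps. The cells and bins are specified with each theorem.

\begin{algorithm}[t]
\caption{List Bellman Calibration}\label{alg:lbc}
\begin{algorithmic}[1]
\Require base predictor $\vhat$, samples $\Don$ and $\Doff$, cells $\cE_1,\dots,\cE_N$, bin families $\cB_1,\dots,\cB_N$
\For{$j=1,\dots,N$} \Comment{calibration on $\Doff$}
  \State $f_j\gets$ any element of $\vhat+\cE_j$ calibrated on $\cB_j$; discard $j$ if there is none
\EndFor
\State $\vout\gets$ a candidate with the smallest score, or $\vhat$ if none remains \Comment{selection on $\Don$}
\State \Return $\vout$
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with GBC}\label{sec:compare}

LBC keeps the idea of GBC that a small on-policy sample should guide a calibration carried out on the log, but it reverses the order.
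GBC first fits the whole error on-policy, which brings in the on-policy rate for the whole class.
LBC consults the on-policy sample last, and only to identify a cell.
In addition, BC and GBC calibrate on a single partition and assume coverage for the Markov chain aggregated over that partition.
Aggregated coverage can be exponentially worse than ordinary coverage \citep{jia2024}.
LBC needs no assumption on an aggregated chain.

\section{Theory}\label{sec:theory}

We first analyze the two steps of LBC separately (Section~\ref{sec:decomp}).
We then derive rates for general classes (Section~\ref{sec:entropy}) and under low-dimensional structure (Section~\ref{sec:lowdim}), and show that both are optimal (Section~\ref{sec:lower}).
All proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

\subsection{Calibration-Refinement Decomposition}\label{sec:decomp}

By Eq.~\eqref{eq:onestep} and Jensen's inequality, $\gamma\Ppi$ has norm at most $\gamma M^{1/r}$ on $L^r(\rho)$.
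It is thus a contraction for every $r>q$, with $q$ as in Eq.~\eqref{eq:q}.
We work just above this exponent, with
\[
  \qb:=q+1/\Lambda,\qquad \eta:=1-\gamma M^{1/\qb}.
\]
Since $\gamma M^{1/\qb}\le M^{1/\qb-1/q}$, we have $1/\eta\lesssim\Lambda$.

\begin{theorem}[Calibration-refinement bound]\label{thm:calref}
Suppose Assumptions~\ref{ass:log} and~\ref{ass:real} hold, and fix a bin family $\cB$.
With probability at least $1-\delta/2$, $v_0$ is calibrated on $\cB$, and the following holds for every $f\in\vhat+\cE$ calibrated on $\cB$ and every finite partition $\mathcal P\subseteq\cB$ of $\cS$ into nonempty bins.
Let $\Delta:=f-v_0$, and let $u$ and $o$ be the functions whose values on $B\in\mathcal P$ are
$u_B:=\sup_B|\Delta|$ and $o_B:=\sup_B\Delta-\inf_B\Delta$. Then
\[
  \|\Delta\|_{\qb}\le\|u\|_{\qb}\le
  \underbrace{\frac3\eta\,\|o\|_{\qb}}_{\text{refinement}}
  +\underbrace{C\Big(\frac{T}{\eta^2}\Big)^{1/\qb}}_{\text{calibration}},
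  \qquad T:=\sum_{B\in\mathcal P}\tau_B\,u_B^{\qb-2}.
\]
\end{theorem}

The partition may depend on the unknown $\Delta$, so the analysis can choose bins on which $\Delta$ is almost constant.
The factor $u_B^{\qb-2}$ makes a complex bin harmless when the error on it is small.
This factor leads to the exchange rate in Eq.~\eqref{eq:price}.

\begin{proposition}[On-policy selection]\label{prop:select}
Under Assumption~\ref{ass:on}, conditionally on $\Doff$ and provided that a candidate remains, with probability at least $1-\delta/2$,
\[
  \|\vout-v_0\|_\nu\lesssim\min_j\|f_j-v_0\|_{\qb}+\sqrt{\frac{\Lambda\log N}{\non}}.
\]
\end{proposition}

It is therefore enough that the cell containing $e$ yields an accurate candidate.

\subsection{Estimation Error Bounds via Metric Entropy}\label{sec:entropy}

\begin{definition}[Entropy profile]
A nonincreasing function $H:(0,1]\to[1,\infty)$ is an entropy profile of $\cE$ if, for every $t$, at most $\exp(H(t))$ balls of radius $t$ in $\|\cdot\|_\infty$ cover $\cE$. We define
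\begin{equation}\label{eq:epsH}
  \epsH:=\sup_{0<t\le1}\ \min\bigg\{t,\ \Big(\frac{H(t)}{\non}\Big)^{1/2},\ \Big(\frac{t^{q-2}H(t)}{\noff}\Big)^{1/q}\bigg\}.
\end{equation}
\end{definition}

The inequality $\epsH\le\eps$ is equivalent to Eq.~\eqref{eq:price} holding for all $t\in(\eps,1]$.

\begin{theorem}[General classes]\label{thm:entropy}
Suppose Assumptions~\ref{ass:log}--\ref{ass:real} hold and $\cE$ has entropy profile $H$.
With the cells and bins of Appendix~\ref{app:entropy}, with probability at least $1-\delta$,
\[
  \|\vout-v_0\|_\nu\lesssim\Lambda^3\,\epsH.
\]
\end{theorem}

The cells are balls at the finest scale whose entropy is at most $\non\epsH^2$.
The bins are level sets of differences of two elements of a cover, and lower levels use finer covers.
Neither depends on $\rho$, $\nu$, or the dynamics.

\begin{corollary}[Polynomial entropy]\label{cor:poly}
Let $H(t)=t^{-1/\alpha}$ with $\alpha>0$.
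If $q\le2+1/\alpha$, then $\epsH=\noff^{-\alpha/(2\alpha+1)}$. Otherwise,
\[
  \epsH=\Big(\max\{\non,\noff^{2/q}\}^{\theta}\ \noff^{1-\theta}\Big)^{-\alpha/(2\alpha+1)},
  \qquad \theta=1-\frac1{\alpha(q-2)}.
\]
\end{corollary}

The regression rate for such a class with $n$ observations is $n^{-\alpha/(2\alpha+1)}$.
Since $\theta<1$, a polynomially larger log improves the exponent over the on-policy rate for every discount factor and every overlap.
When $\theta>0$, the on-policy sample starts to improve on the log once $\non$ exceeds $\noff^{2/q}$.

\subsection{Estimation Error Bounds under Low-Dimensional Structure}\label{sec:lowdim}

We next consider errors that depend smoothly on a $k$-dimensional summary of the state, as in \citet{morimura2026}.
Let $W^{\beta,p}$ be the Sobolev space on $[0,1]^k$, with the Slobodeckij norm when $\beta$ is not an integer.
The case $p=2$ covers the reproducing kernel Hilbert spaces of Mat\'ern kernels.

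\begin{assumption}[Low-dimensional structure]\label{ass:sob}
Let $1\le p<\infty$ and $\beta p>k$, and let $\Phi$ be a finite set of maps $\cS\to[0,1]^k$. The class is
\[
  \cE=\{g\circ\phi:\ \phi\in\Phi,\ g\text{ continuous},\ \|g\|_{W^{\beta,p}}\le1,\ \|g\|_\infty\le1\}.
\]
The error is such a function $e=g_0\circ\phi_0$, and under $\rho$ the variable $\phi_0(S)$ has a density with values in $[1/c_\rho,c_\rho]$.
\end{assumption}

Set $\alpha:=\beta/k$, $\sigma:=\alpha-1/p>0$, and $q_c:=p(2\alpha+1)$. Define
\begin{equation}\label{eq:theta}
  \theta:=\begin{cases}0,&q\le q_c,\\[2pt]\dfrac{k}{\beta p}\cdot\dfrac{q-q_c}{q-2},&q>q_c,\end{cases}
  \qquad
  \epsS:=\Big(\max\{\non,n_0\}^{\theta}\ \noff^{1-\theta}\Big)^{-\beta/(2\beta+k)},
\end{equation}
where $n_0:=\noff^{(2\sigma+2/q)/(2\sigma+1)}$.

\begin{theorem}[Sobolev classes]\label{thm:sobolev}
Suppose Assumptions~\ref{ass:log}, \ref{ass:on}, and~\ref{ass:sob} hold.
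With the cells and bins of Appendix~\ref{app:sobolev}, with probability at least $1-\delta$,
\[
  \|\vout-v_0\|_\nu\lesssim\Lambda^{C}\,\epsS+\sqrt{\frac{\Lambda\log|\Phi|}{\non}}.
\]
If the Sobolev ball is replaced by the unit $\beta$-H\"older ball, for any $\beta>0$, the bound holds with $\theta=0$.
\end{theorem}

Here the bins are preimages of dyadic cubes, and a cell records the axis $\phi$ and the behavior of $g$ on the few cubes where it is rough.
The condition $q\le q_c$ is equivalent to $\gamma^{q_c}M\le1$.
Under this condition and with a known axis, the log alone gives Stone's rate.
Otherwise $\theta$ is positive, and it increases to $k/(\beta p)$ as $\gamma\to1$.

For example, take a known axis, $p=2$, and $\beta=k$, and consider the limiting exponents as $\gamma\to1$.
The effective sample size is $\sqrt{\non\noff}$ once $\non\ge\sqrt{\noff}$.
If $\non=\noff^{3/4}$, each sample alone gives error $\noff^{-1/4}$, and together they give $\noff^{-7/24}$.

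\begin{remark}[Comparison with the rate of GBC]
For a H\"older error, \citet{morimura2026} obtains the rate $\non^{-\beta/(2\beta+k)}+(\log\noff/\noff)^{1/4}$ from Monte Carlo returns, an assumed rate for the error model, and coverage of the aggregated chain.
Under our assumptions, Theorem~\ref{thm:sobolev} gives $\noff^{-\beta/(2\beta+k)}+(\log|\Phi|/\non)^{1/2}$, up to logarithms, from one-step transitions.
The whole nonparametric term moves to the large sample.
\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix $\gamma\in(0,1)$, $M>1$, $\kappa>1$, and $1\le\non\le\noff$, and let $\vhat=0$.
In each case below, for every estimator $\vout$ there is an instance satisfying Assumptions~\ref{ass:log}--\ref{ass:real} on which the stated inequality holds with probability at least $1/4$.

\textup{(i)} \emph{General classes.} For every nonincreasing $H:(0,1]\to[1,\infty)$ there is a class $\cE$ with entropy profile $H$, not depending on the estimator, for which
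\[
  \|\vout-v_0\|_\nu\gtrsim\epsH.
\]

\textup{(ii)} \emph{Sobolev classes.} Let $\rho$ be uniform on $\cS=[0,1]^{k+1}$, and let $\Phi$ contain only the projection onto the first $k$ coordinates. For the class of Assumption~\ref{ass:sob},
\[
  \|\vout-v_0\|_\nu\gtrsim\epsS.
\]
\end{theorem}

Thus $\epsH$ and $\epsS$ are the minimax rates up to logarithmic factors.
In the hard instances, the on-policy states form an i.i.d.\ sequence from $\nu$.
The same proof therefore applies if $\Don$ is a trajectory of length $\non$, so Monte Carlo returns computed along it do not improve the rate.

The construction also explains the exponent $q$.
Suppose $q>2$, and suppose that the target policy moves a point $y\in\mathbb R^k$ to $M^{-1/k}y$, which compresses volume by the largest factor that Eq.~\eqref{eq:onestep} allows.
The function $|y|^{-k/q}$ then solves the Bellman equation with zero reward.
After it is smoothed near the origin, it requires a reward only on a very small set, which the log rarely visits.
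We place many such peaks with unknown signs.
A hidden state label then keeps the on-policy chain away from the peaks without changing how the log appears.

\section{Conclusion}\label{sec:conclusion}

We determined how on-policy and off-policy data combine in value estimation when the function class is realizable but not Bellman complete.
Each scale of the class has to be resolved by one of the two samples, and the relative cost of the log grows as the power $q-2$ of the scale.
LBC achieves the resulting rate by calibrating within coarse cells on the log and selecting a cell on-policy.
For nonparametric classes, the effective sample size is a weighted geometric mean, so an experiment much smaller than the log can change the rate of convergence.

\paragraph{Limitations.}
Our results are statistical, and we report no experiments.
LBC may enumerate exponentially many cells, and it assumes exact realizability and a known class.
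We do not optimize the logarithmic factors or the dependence of the constants on $\gamma$ and $M$.
Theorem~\ref{thm:lower}(i) concerns the hardest class with a given profile, and particular classes can be easier, as Theorem~\ref{thm:sobolev} shows.
We do not prove that the term in $\log|\Phi|$ is necessary.
As in the analyses of BC and GBC, the log consists of independent transitions, and our lower bounds do not cover logs of linked trajectories.

\appendix

\section{Proofs}\label{app:proofs}

In the appendices, $n:=\noff$.
Since $1-q/\qb\le1/\Lambda$, we have
\begin{equation}\label{eq:bar}
  \eps^{q/\qb}\le2\eps\qquad\text{whenever } n^{-1/2}\le\eps\le1.
\end{equation}
Both $\epsH$ and $\epsS$ lie in this range. For $\epsH$, take $t=1$ in Eq.~\eqref{eq:epsH}. For $\epsS$, see Appendix~\ref{app:param}.

\subsection{Proof of Theorem~\ref{thm:calref}}

\emph{Step 1 (Concentration).}
Let $w:=\pi(A\mid S)/b(A\mid S)\le M$.
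For a bin $B$, the variables $w\one_B(S)\td_{v_0}(O)$, $w\one_B(S)$, and $w\one_B(S')$ have means $0$, $\rho(B)$, and $(\rho\Ppi)(B)\le M\rho(B)$.
Each is bounded by a constant and has second moment $\lesssim\rho(B)$.
Apply Bernstein's inequality to each with failure probability $\delta\exp(-\ell(B))/6$.
If $C_0$ is large enough, then with probability at least $1-\delta/2$, for all $B\in\cB$,
\begin{equation}\label{eq:conc}
  |\Poff[\one_B(S)\td_{v_0}]|\le d_B,\qquad
  |\hat\rho(B)-\rho(B)|\le d_B,\qquad
  \Poff[\one_B(S')]\le M\rho(B)+d_B,
\end{equation}
where $d_B:=\sqrt{\rho(B)\tau_B}+\tau_B$.
The rest of the proof is deterministic on this event.
The second inequality gives $\sqrt{\rho(B)}\le\sqrt{\hat\rho(B)}+2\sqrt{\tau_B}$, so the first shows that $v_0$ is calibrated.
It also gives $\hat\rho(B)\le2\rho(B)+2\tau_B$.
Hence every calibrated $f$ satisfies
\begin{equation}\label{eq:diff}
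  \big|\Poff[\one_B(S)\{\Delta(S)-\gamma\Delta(S')\}]\big|\le Cd_B.
\end{equation}

\emph{Step 2 (One bin).}
If $u_B>o_B$, then $\Delta$ has constant sign on $B$ and $|\Delta|\ge u_B-o_B$ there.
Eq.~\eqref{eq:diff} and $|\Delta|\le u$ then give
\begin{equation}\label{eq:onebin}
  \hat\rho(B)(u_B-o_B)\le\gamma\,\Poff[\one_B(S)u(S')]+Cd_B.
\end{equation}
This inequality is trivial if $u_B\le o_B$.

\emph{Step 3 (Summation).}
Let $U:=\|u\|_{\qb}^{\qb}$.
Young's inequality gives
\[
  u(S)^{\qb-1}u(S')\le M^{1/\qb}\Big[\Big(1-\frac1\qb\Big)u(S)^{\qb}+\frac{u(S')^{\qb}}{\qb M}\Big].
\]
By Eq.~\eqref{eq:conc}, it follows that $\gamma\,\Poff[u(S)^{\qb-1}u(S')]\le(1-\eta)U+\sum_Bd_Bu_B^{\qb}$.
Multiply Eq.~\eqref{eq:onebin} by $u_B^{\qb-1}$, sum over $\mathcal P$, and replace $\hat\rho$ by $\rho$ on the left.
Since $|u_B-o_B|\le u_B\le2$, we obtain
\[
  \eta U\le\sum_B\rho(B)\,o_Bu_B^{\qb-1}+C\sum_Bd_Bu_B^{\qb-1}
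  \le\|o\|_{\qb}\,U^{1-1/\qb}+C\sqrt{UT}+2CT,
\]
where the last step uses H\"older's inequality and Cauchy--Schwarz.
One of the three terms is at least $\eta U/3$.
In the first case $U^{1/\qb}\le3\|o\|_{\qb}/\eta$, and in the other two $U\lesssim T/\eta^2$. \qed

\subsection{Proof of Proposition~\ref{prop:select}}

Since $\|\cdot\|_\nu\le\sqrt\kappa\,\|\cdot\|_{\qb}$, it suffices to prove the bound with $\eps_0:=\min_j\|f_j-v_0\|_\nu$ as the first term.
The case $N=1$ is immediate, and for $N\ge2$ we have $\xi^2\lesssim\Lambda\log N/\non$.

Jensen's inequality and $\gamma\nu\Ppi\le\nu$ give $\|\gamma\Ppi h\|_\nu\le\sqrt\gamma\,\|h\|_\nu$.
Thus $\mathcal A:=I-\gamma\Ppi$ satisfies $\|\mathcal Ah\|_\nu\le2\|h\|_\nu$ and $\langle h,\mathcal Ah\rangle_\nu\ge(1-\sqrt\gamma)\|h\|_\nu^2$.
For an on-policy transition, the conditional mean of $\td_f$ given $S$ is $\mathcal A(f-v_0)(S)$.
By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every $h=f_j-f_l$ satisfies
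\[
  \big|\Pon[h(S)\td_{f_j}]-\langle h,\mathcal A(f_j-v_0)\rangle_\nu\big|
  +\big|\Pon[h(S)^2]-\|h\|_\nu^2\big|\lesssim\xi(\|h\|_\nu+\xi).
\]
In particular, the denominator in Eq.~\eqref{eq:score} is $\asymp\|h\|_\nu+\xi$.
A candidate $f_*$ that attains $\eps_0$ therefore has score $\lesssim\eps_0+\xi$, and so does $\vout$.
With $h=\vout-f_*$, this yields
\[
  (1-\sqrt\gamma)\|h\|_\nu^2-2\eps_0\|h\|_\nu
  \le\langle h,\mathcal A(\vout-v_0)\rangle_\nu
  \lesssim(\eps_0+\xi)(\|h\|_\nu+\xi).
\]
Hence $\|h\|_\nu\lesssim\eps_0+\xi$, and the triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

Write $\eps:=\epsH$ and $\zeta:=\eta/60$, so that $1/\zeta\lesssim\Lambda$.
If $\eps\ge\zeta$, the bound holds for any cells and bins, because $\|\vout-v_0\|_\infty\le2$.
Assume that $\eps<\zeta$.

\emph{Step 1 (Cells).}
If $H(1)>\non\eps^2$, let $a:=1$ and use the single cell $\cE$.
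Otherwise, let $a$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $a>\eps$ and $H(a)\le\non\eps^2$, and let the cells be the intersections of $\cE$ with the balls of a minimal cover of radius $a$.
In both cases, $\log N\le\non\eps^2$, each cell has diameter at most $2a$, and $H(t)>\non\eps^2$ for all $t\in(\eps,a/2]$.
For these $t$, the first two entries of the minimum in Eq.~\eqref{eq:epsH} exceed $\eps$, so the third does not:
\begin{equation}\label{eq:offpays}
  t^{q-2}H(t)\le n\eps^q\qquad\text{for all }t\in(\eps,a/2].
\end{equation}

\emph{Step 2 (Bins).}
Let $t_j:=2^{-j}$, and let $J\ge0$ be the largest integer with $\zeta t_J>\eps$.
Then $J\lesssim\Lambda$ and $t_J\le2\eps/\zeta$.
For $0\le j\le J$, let $\mathcal N_j$ be the set of centers of a minimal cover of $\cE$ of radius $\zeta t_j$.
Divide $[-4t_j,4t_j]$ into $\lceil8/\zeta\rceil$ intervals of equal length.
The bins of level $j$ are the sets
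\[
  \{s:\ |D_i(s)|\le t_i\text{ for }i<j,\ \ |D_j(s)|>t_j,\ \ D_j(s)\in I\},
\]
where $D_i\in\mathcal N_i-\mathcal N_i$ and $I$ is one of the intervals.
To level $J$ we add the remainder bins $\{s:|D_i(s)|\le t_i\text{ for all }i\le J\}$.
Level $j$ has at most $N_j:=(10/\zeta)\exp(2(j+1)H(\zeta t_j))$ bins.
Give each the length $\log((J+1)N_j)$, taking the smallest value if a set occurs at several levels.
This defines a bin family, which we use for all cells.
At level $j$, it has $\tau_B\lesssim\Lambda H(\zeta t_j)/n$.

\emph{Step 3 (A partition adapted to the error).}
Work on the event of Theorem~\ref{thm:calref}.
Since $v_0$ is calibrated, a cell containing $e$ yields a candidate $f$, and $\Delta=f-v_0$ satisfies $\|\Delta\|_\infty\le2a$.
If $t_J>4a$, then $\|\Delta\|_\infty\le\eps/\zeta\lesssim\Lambda\eps$, and we may pass to Step~5.
Assume that $t_J\le4a$.

For each $j$, choose $D_j\in\mathcal N_j-\mathcal N_j$ with $\|D_j-\Delta\|_\infty\le2\zeta t_j$.
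Suppose $j$ is the first index with $|D_j(s)|>t_j$.
Then $t_j/2\le|\Delta(s)|\le3t_j$, where the upper bound uses level $j-1$ if $j\ge1$ and $\|\Delta\|_\infty\le2$ if $j=0$.
In particular, $|D_j(s)|\le4t_j$.
The nonempty bins built from $D_0,\dots,D_J$ therefore partition $\cS$.
On the remainder bin, $u_B\le2t_J$ and $o_B\le4t_J$.
On any other bin of level $j$, we have $t_j/2\le u_B\le3t_j$ and $o_B\le5\zeta t_j\le10\zeta u_B$.
Consequently,
\[
  \frac3\eta\|o\|_{\qb}\le\frac12\|u\|_{\qb}+\frac{12t_J}{\eta}\le\frac12\|u\|_{\qb}+C\Lambda^2\eps.
\]

\emph{Step 4 (Calibration term).}
Every level $j$ that occurs in the partition has $t_j\le4a$, so $\zeta t_j\in(\eps,a/2]$.
By Eq.~\eqref{eq:offpays}, each of its bins satisfies
\[
  \tau_Bu_B^{\qb-2}\lesssim\frac{\Lambda\,t_j^{q-2}H(\zeta t_j)}{n}\le\Lambda\zeta^{2-q}\eps^q\lesssim\Lambda^{q-1}\eps^q.
\]
The partition has $\lesssim\Lambda^2$ bins, so $T/\eta^2\lesssim\Lambda^{q+3}\eps^q$.
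Theorem~\ref{thm:calref}, Eq.~\eqref{eq:bar}, and $q\ge2$ now give $\|\Delta\|_{\qb}\lesssim\Lambda^3\eps$.

\emph{Step 5 (Selection).}
Apply Proposition~\ref{prop:select} with $\log N\le\non\eps^2$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

The second entry in Eq.~\eqref{eq:epsH} is decreasing in $t$, and the third is $(t^{q-2-1/\alpha}/n)^{1/q}$.
If $q\le2+1/\alpha$, the third entry is nonincreasing.
It equals the first at $t=n^{-\alpha/(2\alpha+1)}$, where the second is at least as large because $\non\le n$.

If $q>2+1/\alpha$, the third entry is increasing.
When $\non\ge n^{2/q}$, it meets the second at some $t\le1$.
Their common value $\eps$ satisfies $t=\eps(n/\non)^{1/(q-2)}\ge\eps$ and $\non\eps^2=t^{-1/\alpha}$, which gives the formula.
When $\non<n^{2/q}$, the supremum is attained at $t=1$ and equals $n^{-1/q}$, which also agrees with the formula. \qed

\subsection{Proof of Theorem~\ref{thm:sobolev}}\label{app:sobolev}

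We use the parameters $x,h,t,m$ of Appendix~\ref{app:param}, with $x=x_*$ if $q>q_c$ and $x=h_1$ otherwise.
Then either $m=1$ or $m=\non\epsS^2$.
We also use the local approximation error $E(g,Q)$ and the constant $K$ of Eq.~\eqref{eq:count}.
Dyadic cubes of a given generation are taken to partition $[0,1]^k$.
Let $h'$ be the largest volume of a dyadic cube that is at most $h$.

\emph{Step 1 (Cells).}
For $g$ in the ball, call a dyadic cube of volume $h'$ \emph{rough} if $E(g,Q)>Kt$.
Split each rough cube into its $2^k$ children, and keep splitting every descendant with $E(g,Q)>Kt$.
By Eq.~\eqref{eq:count}, at most $\frac12m(w/h)^{\sigma p}$ cubes of volume $w$ are split.
Since $\sigma>0$, the process ends with $\lesssim m$ leaves.
Each has generation $\lesssim\Lambda$, because a split cube has $w^\sigma\ge t\ge n^{-1/2}$.

On each leaf, record a polynomial within $(K+1)t$ of $g$, chosen from a fixed $t$-net of the polynomials of degree less than $\beta$ that are bounded by $K+1$ on that leaf.
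Such a net exists with logarithmic size $\lesssim\Lambda$.
The leaves and their polynomials form the \emph{code} of $g$.
There are at most $\exp(Cm\Lambda)$ codes.
If $m=1$, no cube is rough and there is only one code.
A cell consists of all $g\circ\phi$ with a given axis $\phi$ and a given code. Thus
\begin{equation}\label{eq:logN}
  \log N\le\log|\Phi|+C\Lambda\non\epsS^2.
\end{equation}

If $g$ and $g_0$ have the same code, they have the same rough cubes, and $|g-g_0|\le2(K+1)t$ on these cubes.
On the other cubes of volume $h'$, $E(g-g_0,Q)\le2Kt$. Hence
\begin{equation}\label{eq:finest}
  E(g-g_0,Q)\lesssim t\qquad\text{for every dyadic cube of volume }h'.
\end{equation}

\emph{Step 2 (Bins).}
A cell with axis $\phi$ uses the bins $\phi^{-1}(Q)$ for all dyadic cubes $Q$, with length $(k+1)(j+1)\log2$ in generation $j$.
Work on the event of Theorem~\ref{thm:calref} for the bins of $\phi_0$.
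The cell of $(\phi_0,g_0)$ yields a candidate $f$ with $\Delta=f-v_0=D\circ\phi_0$, where $D=g-g_0$ satisfies Eq.~\eqref{eq:finest}.

\emph{Step 3 (An adaptive partition).}
Starting from $[0,1]^k$, split a cube $Q$ whenever $|Q|>h'$ and $E(D,Q)>y_Q:=(n|Q|)^{-1/2}$.
Let $\mathcal Q$ be the resulting partition.
By the stopping rule and Eq.~\eqref{eq:finest}, $E(D,Q)\lesssim y_Q$ for all $Q\in\mathcal Q$.
Apply Eq.~\eqref{eq:count} to $g$ and $g_0$ on the parents of the cubes of $\mathcal Q$.
This shows that the cubes of $\mathcal Q$ with volume $w$ have total volume
\[
  \lesssim\min\{1,\ w\,(w^\sigma\sqrt{nw})^p\}=\min\{1,\ n^{p/2}w^{q_c/2}\},
\]
and the same bound is trivial for $w=1$.
Their contribution to $\sum_{Q\in\mathcal Q}|Q|y_Q^q$ is thus at most a constant times
\[
  \min\{1,\ n^{p/2}w^{q_c/2}\}\,(nw)^{-q/2}.
\]
If $q>q_c$, this expression decreases in $w$, and for $w\ge h'$ it is $\lesssim xt^q=\epsS^q$.
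If $q\le q_c$, it is largest at $w=n^{-1/(2\alpha+1)}$, where it equals $\epsS^q$.
There are $\lesssim\Lambda$ generations, and $y_Q\lesssim1$ because $h\ge1/n$.
Let $y$ be the function on $\cS$ that equals $y_Q$ on $\phi_0^{-1}(Q)$.
The density bound and Eq.~\eqref{eq:bar} give
\begin{equation}\label{eq:ynorm}
  \|y\|_{\qb}\lesssim\Lambda\,\epsS.
\end{equation}

\emph{Step 4 (Refinement term).}
For a power $\zeta$ of $1/2$, divide each $Q\in\mathcal Q$ into $\zeta^{-k}$ dyadic subcubes, and let $\mathcal P$ consist of their preimages under $\phi_0$.
Let $D_Q$ be a polynomial that attains $E(D,Q)$.
By equivalence of norms on polynomials of bounded degree, its oscillation on a subcube is $\lesssim\zeta|Q|^{-1}\int_Q|D_Q|$.
Since $|D-D_Q|\lesssim y_Q$ on $Q$, each corresponding bin satisfies
\[
  o_B\lesssim y_Q+\zeta\,|Q|^{-1}\!\int_Q|D|.
\]
Jensen's inequality and the two density bounds yield $\|o\|_{\qb}\le C\|y\|_{\qb}+C\zeta\|u\|_{\qb}$, with $C$ independent of $\zeta$.
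Take the largest $\zeta\le1$ with $3C\zeta/\eta\le1/2$. Then $1/\zeta\lesssim\Lambda$.

\emph{Step 5 (Calibration term and selection).}
The bins of $\mathcal P$ have generation $\lesssim\Lambda$, so $\tau_B\lesssim\Lambda/n$.
Since $\rho(B)\gtrsim\zeta^k|Q|$, we have $\tau_B\lesssim\Lambda^{k+1}\rho(B)y_Q^2$.
By H\"older's inequality, $T\lesssim\Lambda^{k+1}\|y\|_{\qb}^2\|u\|_{\qb}^{\qb-2}$.
Theorem~\ref{thm:calref} then gives
\[
  \|u\|_{\qb}\lesssim\Lambda\|y\|_{\qb}+\big(\Lambda^{k+3}\|y\|_{\qb}^2\,\|u\|_{\qb}^{\qb-2}\big)^{1/\qb},
\]
and therefore $\|\Delta\|_{\qb}\le\|u\|_{\qb}\lesssim\Lambda^{(k+3)/2}\|y\|_{\qb}$.
Eqs.~\eqref{eq:logN} and~\eqref{eq:ynorm} and Proposition~\ref{prop:select} give the claimed bound.

\emph{H\"older balls.}
We used smoothness only through Eq.~\eqref{eq:count}.
A function in the unit $\beta$-H\"older ball has $E(g,Q)\lesssim|Q|^{\alpha}$, and there are $1/w$ cubes of volume $w$.
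It therefore satisfies Eq.~\eqref{eq:count} for every finite $p$.
Choose $p$ so large that $\beta p>k$ and $q_c\ge q$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Both cases follow from Lemma~\ref{lem:hard}.

(i) Choose $t_0$ at which the minimum in Eq.~\eqref{eq:epsH} is at least $\epsH/2$, and call this minimum $\eps$.
Take $k=1$ and $m=\lfloor H(t_0)\rfloor$.
Let $x=(\eps/t_0)^q$ if $q>2$, and $x=1$ if $q=2$.
Then $t=\eps x^{-1/q}\le t_0$, and both $\non\eps^2$ and $nt^2x$ are at most $H(t_0)\le2m$.
Let $\cE$ consist of the $2^m$ functions of the lemma.
At scales up to $t_0$, its entropy is at most $m\log2\le H(t_0)$, and at larger scales one ball covers it.
So $H$ is an entropy profile of $\cE$.

(ii) Take the parameters of Appendix~\ref{app:param} with $x=x_*$ if $q>q_c$ and $x=1$ otherwise, so that $\eps(x)=\epsS$.
Then $nt^2x=x/h$, and Eq.~\eqref{eq:identities} gives $\non\epsS^2\le x/h$.
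The lemma applies with the integer $\lfloor x/h\rfloor$ in place of $m$.
Its functions have Sobolev norm at most $th^{-\alpha}x^{1/p}=1$. \qed

\section{Auxiliary Results}\label{app:aux}

\subsection{Local approximation and rate identities}\label{app:param}

For a cube $Q$ of volume $|Q|$, let $E(g,Q)$ be the distance in the supremum norm on $Q$ from $g$ to the polynomials of degree less than $\beta$.
We use the following classical bound \citep{birman1967,dupont1980}.
If $\beta p>k$, then
\[
  E(g,Q)\le C\,|Q|^{\beta/k-1/p}\,|g|_{W^{\beta,p}(Q)},
\]
where the right-hand side contains the seminorm of order $\beta$.
The $p$th power of this seminorm is superadditive over disjoint cubes.
Hence there is a constant $K\ge1$ such that, for all $g$ in the unit ball, all dyadic volumes $w$, and all $y>0$,
\begin{equation}\label{eq:count}
  \#\{Q\text{ dyadic}:\ |Q|=w,\ E(g,Q)>Ky\}\le\tfrac12\,(w^\sigma/y)^p.
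\end{equation}

Let $h_1:=n^{-1/(2\sigma+1)}$. For $x\in[h_1,1]$, define $h,t,m,\eps(x)$ by
\[
  x=n^{p/2}h^{q_c/2},\qquad t=(nh)^{-1/2},\qquad m=x/h=(h^\sigma/t)^p,\qquad \eps(x)=t\,x^{1/q}.
\]
These describe $m$ peaks of height $t$ and volume $h$, with total volume $x$.
Since $q_c-2=p(2\sigma+1)$, we have $h=h_1$ and $m=1$ at $x=h_1$.
Both increase with $x$, so $1/n\le h\le1$, $n^{-1/2}\le t\le1$, and $m\ge1$.
Substituting $h=(tx^{1/p})^{1/\alpha}$ into $n=1/(ht^2)$ gives the first of the identities
\begin{equation}\label{eq:identities}
  \eps(x)^{-(2+1/\alpha)}=n\,x^{(q-q_c)/(\alpha pq)},\qquad m=n\,x^{1-2/q}\,\eps(x)^2,
\end{equation}
and the second follows from $m=nt^2x$.
If $q\le q_c$, then $\eps(1)=\epsS$.
If $q>q_c$, let
\[
  x_*:=\max\{h_1,\ (\non/n)^{q/(q-2)}\}.
\]
Then $nx_*^{1-2/q}=\max\{n_0,\non\}$, so $\eps(x_*)=\epsS$, and $m=\non\epsS^2$ unless $x_*=h_1$.
In both cases the effective sample size in Eq.~\eqref{eq:theta} lies in $[1,n]$, so $n^{-1/2}\le\epsS\le1$.

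\subsection{A hard family of MDPs}

\begin{lemma}[Hard family]\label{lem:hard}
Let $m\ge1$ be an integer and $x\in(0,1]$, with $x=1$ if $q=2$.
Let $\eps>0$ and $t:=\eps x^{-1/q}$. Suppose that
\[
  t\le1,\qquad \non\eps^2\le2m,\qquad nt^2x\le2m.
\]
There are smooth functions $g_\omega$ on $[0,1]^k$, indexed by $\omega\in\{\pm1\}^m$, with $\|g_\omega\|_\infty\le t/2$ and the following property.
For every estimator there is an MDP on $\cS=[0,1]^k\times[0,1]$, satisfying Assumptions~\ref{ass:log} and~\ref{ass:on} with $\rho$ uniform, such that $v_0(z,u)=g_\omega(z)$ for some $\omega$ and
\[
  \Pr\big(\|\vout-v_0\|_\nu\ge\eps/C\big)\ge1/4.
\]
For given $\beta,p$ with $\beta p>k$, the functions can also be chosen with $\|g_\omega\|_{W^{\beta,p}}\le t\,(x/m)^{-\alpha}x^{1/p}$.
\end{lemma}

\begin{proof}
Let $q_0:=\log M/\log(1/\gamma)$ and $\lambda:=M^{-1/k}$, so that $\gamma\lambda^{-k/q_0}=1$.
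Either $q_0=q$ or $x=1$, so $t=\eps x^{-1/q_0}$.
Fix a rational $\mu\in(0,1/4]$ with $(1-\mu)\kappa>1$.
Below, $c>0$ is a sufficiently small constant, and the other constants do not depend on it.

\emph{Step 1 (One peak).}
Fix a smooth positive function $\psi$ on $\mathbb R^k$ that equals $|y|^{-k/q_0}$ for $|y|\ge1$.
Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$ that equals one on $[0,\lambda]$, is positive on $[0,1)$, and vanishes on $[1,\infty)$.
With $r_0:=\lambda^2x^{1/k}$, define
\[
  \Psi(y):=\chi(|y|)\,r_0^{-k/q_0}\,\psi(y/r_0).
\]
For $|y|\ge r_0$, this equals $\chi(|y|)|y|^{-k/q_0}$.
Since $\chi(\lambda|y|)=1$ for $|y|\le1$,
\begin{equation}\label{eq:eigen}
  \Psi(y)=\gamma\,\chi(|y|)\,\Psi(\lambda y)\qquad\text{for }|y|\ge r_0/\lambda.
\end{equation}

\emph{Step 2 (Value functions).}
Place $2m$ disjoint balls of a common radius $r_1\asymp m^{-1/k}$ in $[0,1]^k$, with centers $z_j^+$ and $z_j^-$ for $j\le m$.
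Take them small enough that their complement has volume at least $\max\{1/M,\,1/((1-\mu)\kappa)\}$. Set
\[
  g_\omega(z):=c\,\eps\sum_{j=1}^m\omega_j\Big[\Psi\Big(\frac{z-z_j^+}{r_1}\Big)-\Psi\Big(\frac{z-z_j^-}{r_1}\Big)\Big].
\]
Then $\|g_\omega\|_\infty\lesssim ct$.

To bound the Sobolev norm, note that the derivatives of $\Psi$ of order $i\le\lceil\beta\rceil$ are $\lesssim(|y|+r_0)^{-k/q_0-i}$.
A smooth dyadic partition of unity around the centers writes $g_\omega$ as a sum of layers indexed by $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le2$.
Layer $r$ is supported on a set of volume $\lesssim r^k$, and its derivatives of order $i$ are $\lesssim c\eps r^{-k/q_0}(rr_1)^{-i}$.
By the interpolation inequality between $L^p$ and $W^{\lceil\beta\rceil,p}$, its $W^{\beta,p}$ norm is $\lesssim c\eps r^{-k/q_0}(rr_1)^{-\beta}r^{k/p}$.
The exponent of $r$ is negative, so the sum is at most a constant times its first term, which is $\asymp ct(x/m)^{-\alpha}x^{1/p}$.
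Both norm bounds follow for small $c$.

For $z$ in a ball with center $z_c$, let
\[
  \chi_z:=\chi(|z-z_c|/r_1),\qquad \Gamma z:=z_c+\lambda(z-z_c).
\]
Outside the balls, let $\chi_z:=0$ and $\Gamma z:=z$.
Define $G:=\{z:\chi_z\le\mu/2\}$.
This set contains the complement of the balls and is disjoint from the images of the balls under $\Gamma$.
By Eq.~\eqref{eq:eigen}, the residual
\[
  \mathrm{res}_\omega(z):=g_\omega(z)-\gamma\chi_z\,g_\omega(\Gamma z)
\]
vanishes outside a concentric core of each ball.
The cores have volume $\lesssim x/m$ each, and they are disjoint from $G$ because $r_0/\lambda\le\lambda$.
On the cores, $|\mathrm{res}_\omega|\lesssim ct$.
The opposite signs in each pair of balls give $\int_Gg_\omega=0$.
Moreover, on the region $\chi(|y|)\le\mu/2$, the function $\Psi$ does not depend on $x$ and is not identically zero.
Thus, with $d_{\mathrm H}$ the Hamming distance,
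\begin{equation}\label{eq:sep}
  \int_G(g_\omega-g_{\omega'})^2\asymp\frac{c^2\eps^2}{m}\,d_{\mathrm H}(\omega,\omega').
\end{equation}

\emph{Step 3 (Target dynamics).}
Divide $[0,1]$ into $L$ equal intervals, where $\mu L$ is an integer, and let $V$ be a union of $\mu L$ of them.
Call $\one_V(u)$ the \emph{label} of the state $(z,u)$.
There are two actions, and $\pi$ always takes action $1$.
Rewards take the values $\pm1$, so it suffices to specify their conditional means.
To \emph{contract} means to move to $(\Gamma z,u')$ with $u'$ uniform on $[0,1]$.
Action $1$ behaves as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $z\notin G$, contract with probability $\chi_z$, and otherwise move uniformly to $G\times[0,1]$. The mean reward is $\mathrm{res}_\omega(z)$ in either case.
\item If $z\in G$ and $u\notin V$, move uniformly to $G\times V^c$. The mean reward is $g_\omega(z)$.
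\item If $z\in G$ and $u\in V$, contract with probability $\chi_z/\mu$, with mean reward zero. Otherwise move uniformly to $G\times V$, with mean reward $-(1-\mu)g_\omega(z)/(\mu-\chi_z)$.
\end{enumerate}
Given the state and the type of move, the reward and the next state are independent.
For small $c$, all mean rewards lie in $[-1/2,1/2]$.

The function $g_\omega$ solves the Bellman equation.
In cases (a) and (b), this follows from $\int_Gg_\omega=0$.
In case (c), the expected reward is $-(1-\mu)g_\omega(z)/\mu$, and the discounted next value is $\gamma\chi_zg_\omega(\Gamma z)/\mu=g_\omega(z)/\mu$.
Their sum is $g_\omega(z)$.
Hence $v_0(z,u)=g_\omega(z)$.

\emph{Step 4 (Coverage).}
Let $\nu$ be uniform on $G\times V^c$.
It is stationary under $\pi$ by (b), and its density is $1/((1-\mu)|G|)\le\kappa$.

Next consider $\rho\Ppi$.
Averaged over $u$, the probability of contracting from $z$ is $\chi_z\le1$.
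Contractions therefore contribute density at most $\lambda^{-k}=M$, all of it outside $G\times[0,1]$.
The other moves end in $G\times[0,1]$.
Those in (b) and (c) together contribute density at most one, and those in (a) at most $(1-|G|)/|G|$.
The total is at most $1/|G|\le M$, so $\rho\Ppi\le M\rho$.

Let action $0$ give an independent reward of mean zero and a next state drawn from $(M\rho-\rho\Ppi)/(M-1)$.
Let $b$ take action $1$ with probability $1/M$ in every state.
Then $\rho$ is stationary under $b$, and Assumptions~\ref{ass:log} and~\ref{ass:on} hold.

\emph{Step 5 (Hiding the labels).}
Draw $V$ uniformly at random, and let $\mathbb Q_\omega$ be the resulting law of both samples.
Replace each $u$-coordinate in the data by its label.
The law of these labeled records does not depend on $V$.
Given the records and $V$, the at most $4n$ coordinates $u$ are independent and uniform on $V$ or $V^c$, according to their labels.
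The probability that two of them fall in the same interval is at most $(4n)^2/(\mu L)$.
After averaging over $V$, their law is invariant under permutations of the intervals.
Conditionally on no coincidence, it is therefore the law of independent uniform variables conditioned on no coincidence, whatever the labeled records are.

Consequently, $\mathbb Q_\omega$ is within $2(4n)^2/(\mu L)$ in total variation of a law under which the $u$-coordinates are independent uniform noise.
We take $L$ so large that this distance is at most $1/40$.
It remains to compare the laws of the reduced records $(Z,A,R,Z')$, which contain neither the $u$-coordinates nor the labels.

\emph{Step 6 (Information in the reduced records).}
In both samples, the law of $(Z,A,Z')$ does not depend on $\omega$.
Consider a logged record with $A=1$ and $Z=z\in G$.
After a contraction, the mean reward is zero.
Otherwise $Z'$ is uniform on $G$ for both labels, and the mean reward is
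\[
  \frac1{1-\chi_z}\Big[(1-\mu)g_\omega(z)-(\mu-\chi_z)\frac{(1-\mu)g_\omega(z)}{\mu-\chi_z}\Big]=0.
\]
A logged record thus depends on $\omega_j$ only when $Z$ lies in one of the two cores with index $j$.
An on-policy record has $Z$ uniform on $G$ and mean reward $g_\omega(Z)$.

For two $\pm1$ variables with means in $[-1/2,1/2]$, the Kullback--Leibler divergence is at most $4/3$ times the squared difference of the means.
If $d_{\mathrm H}(\omega,\omega')=1$, Step~2 therefore bounds the divergence between the reduced samples by
\[
  Cc^2\Big(\frac{nt^2x}{m}+\frac{\non\eps^2}{m}\Big)\le4Cc^2.
\]
For small $c$, Pinsker's inequality and Step~5 give $\mathrm{TV}(\mathbb Q_\omega,\mathbb Q_{\omega'})\le1/10$.

\emph{Step 7 (Reduction to the signs).}
Draw $\omega$ uniformly.
By Assouad's argument \citep[Chapter~2]{tsybakov2009}, any estimate $\hat\omega$ errs in each coordinate with probability at least $(1-1/10)/2$.
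Hence $d_{\mathrm H}(\hat\omega,\omega)$ has mean at least $0.45m$.
Since it is at most $m$, it is at least $m/5$ with probability at least $0.25/0.8>1/4$.

Write $\nu_V$ for the on-policy distribution associated with $V$.
Given $\vout$, let $(\hat\omega,\hat V)$ minimize $\|\vout-g_{\omega'}\|_{\nu_{V'}}$ over the finitely many pairs $(\omega',V')$.
This estimate depends only on the data.
The set $V^c\cap\hat V^c$ has length at least $1-2\mu\ge1/2$.
The triangle inequality on $G\times(V^c\cap\hat V^c)$ therefore gives
\[
  \int_G(g_{\hat\omega}-g_\omega)^2\lesssim\|\vout-g_\omega\|_{\nu_V}^2.
\]
By Eq.~\eqref{eq:sep}, $\|\vout-v_0\|_\nu\gtrsim c\eps$ with probability greater than $1/4$ on average over $(\omega,V)$.
The same then holds for at least one pair $(\omega,V)$.
\end{proof}

\section{Extended Related Work}\label{app:related}

\subsection{Bellman calibration and tournaments}

Calibration of Bellman residuals and the calibration-refinement decomposition for value functions are due to \citet{vdl2025bc}.
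Grouping states by a model of the prediction error, learned from a small on-policy sample, is due to \citet{morimura2026}.
Imposing calibration on many overlapping sets follows \citet{hebert2018}, and building partitions from pairs of candidates follows \citet{xie2021bvft}.
Proposition~\ref{prop:select} is a tournament of the kind studied by \citet{liu2025} and \citet{vdl2026tour}, and it rests on the on-policy contraction of \citet{tsitsiklis1997}.
We include its proof for completeness and do not claim it as new.
The use of $L^p$ norms for Bellman operators appears in \citet{munos2007} and \citet{chen2021}.

\subsection{Nonparametric regression}

Constraining residual averages on cubes of all sizes, and analyzing the result on an adaptive partition, is the method of \citet{nemirovski2000}.
The exponent $q_c$ is the known point at which the rate of Sobolev regression in $L^q$ loss changes form.
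The piecewise polynomial codes of Appendix~\ref{app:sobolev} follow \citet{birman1967}.
\citet{chenqi2022} obtain Stone's rate in $L^2$ for Sobolev value functions from off-policy data, under a bounded transition density and conditions on their sieve.
Theorem~\ref{thm:lower}(ii) shows that overlap and coverage alone do not give this rate when $\gamma^{q_c}M>1$.

\subsection{Bellman completeness barriers}

Hiding a random set of states, so that one-step data reveal only an averaged chain, is the device of \citet{foster2022} and \citet{jia2024}.
Lemma~\ref{lem:hard} combines it with many independent self-similar peaks.
Their number controls the on-policy cost and their height controls the off-policy cost, which produces the trade-off in Eq.~\eqref{eq:price}.

\end{document}
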